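# One-point convexificators of Lipschitz value functions: the dimension of the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a locally Lipschitz function on $\mathbb R^n$, in particular a locally Lipschitz value function, we ask how large the set can be on which no convexificator is a single point. The largest possible Hausdorff and packing dimensions of this set are both shown to equal the growth exponent $\alpha_n$ of an extremal problem on integer grids. For $n\ge2$ we prove $n-1/n<\alpha_n\le n-c/(n^3\log n)$, with an absolute constant $c>0$. Examples show that the gap below $n$ is lost for merely continuous functions, and for a uniform variant of the definition.

*Keywords:* Sensitivity analysis, Convexificator, Intermediate derivative, Hausdorff dimension

## 1. Introduction

Consider the parametric problem

$$\begin{array}{ll}\min & \varphi(x,y)\\ \text{s.t.} & g_j(x,y)\le0,\ j\in J,\\ & g_j(x,y)=0,\ j\in J',\\ & x\in X,\end{array}\tag{1}$$

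with parameter $y\in\mathbb R^n$ and optimal value $v(y)$. Alavi Hejazi and Nobakhtian [1] used convexificators [7] and a local error bound to estimate subdifferentials of $v$ and to give conditions under which $v$ is locally Lipschitz.

One attraction of convexificators is that they can be much smaller than the Clarke subdifferential. The smallest ones consist of a single vector, which for $v$ serves as a vector of marginal prices. A gradient is such a convexificator [1, Remark 2], but one can also exist where there is no gradient. We therefore ask how large the set $S(f)$ can be at which a locally Lipschitz function $f$ has no one-point convexificator.

The element of a one-point convexificator is exactly an *intermediate derivative* in the sense of Fabian and Preiss [3], who proved that $S(f)$ is of first category. Zajíček [11] improved this to a strong form of $\sigma$-porosity, and Rademacher's theorem shows that $S(f)$ is Lebesgue null. These are the best general results that we know of, and all of them allow Hausdorff dimension $n$. On the other hand, $S(f)$ is countable when $n=1$, by a theorem of G. C. Young [9], and it is covered by countably many Lipschitz hypersurfaces when $f$ is convex [10]. So $n$ and $n-1$ are the obvious candidates for the largest dimension.

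For $n\ge 2$ neither is correct. We show that the largest dimension is attained, that it equals a combinatorial exponent $\alpha_n$, and that

$$n-\frac1n<\alpha_n\le n-\frac{1}{640000\,n^3\log(32n)}\qquad(n\ge2).\tag{2}$$

In the plane, $3/2<\alpha_2<2$. We do not obtain a closed form for $\alpha_n$.

The grid problem defining $\alpha_n$ resembles Loh's problem on 2-increasing sequences, for which Gowers and Long [4] proved a power saving by a different method. It is also related to multilinear Kakeya estimates for Lipschitz curves in $\mathbb R^{n+1}$, and $n-1/n$ is the value that the Loomis–Whitney inequality would suggest. Our upper bound uses induction on scales, as Guth [5] does for nearly straight curves, but it must hold without any control of slopes. The lower bound uses a layered configuration. Layering is also the mechanism of the Kakeya counterexample of He and Jian [6], who refer to an earlier announcement by Csörnyei and Jones.

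Section 2 contains the definitions and two lemmas. Section 3 identifies the largest dimension, proves (2), and gives the consequence for (1) together with some examples.

## 2. Preliminaries

We write $[N]=\{0,\dots,N-1\}$, use natural logarithms, and denote the maximum norm by $\|\cdot\|$. Hausdorff and packing dimension are $\dim_H$ and $\dim_P$. Both are countably stable, $\dim_H\le\dim_P$, and $\dim_P$ is at most the upper box dimension [2].

The lower and upper Dini derivatives $f^-(x;u)$ and $f^+(x;u)$ are the lower and upper limits of $(f(x+tu)-f(x))/t$ as $t\downarrow0$.

**Definition 1** ([7])**.** A closed set $C\subset\mathbb R^n$ is a *convexificator* of $f$ at $x$ if, for every $u\in\mathbb R^n$,
$$f^-(x;u)\le\sup_{\xi\in C}\langle\xi,u\rangle,\qquad f^+(x;u)\ge\inf_{\xi\in C}\langle\xi,u\rangle .$$

Thus $x\notin S(f)$ means that some $\xi$ satisfies

$$f^-(x;u)\le\langle\xi,u\rangle\le f^+(x;u)\quad\text{for all }u.\tag{3}$$

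Put $\psi_x(u)=\max\{f^-(x;u),-f^+(x;-u)\}$. Then (3) says that $\langle\xi,u\rangle\ge\psi_x(u)$ for all $u$.

**Lemma 1.** *Let $f$ be locally Lipschitz and $x\in S(f)$. There are a rational basis $w_1,\dots,w_n$, a rational vector $\xi$ and a rational $\eta>0$ such that, with $w_0=-w_1-\dots-w_n$,*
$$\psi_x(w_i)>\langle\xi,w_i\rangle+\eta,\qquad i=0,\dots,n.$$

**Proof.** The half-spaces $\{\xi:\langle\xi,u\rangle\ge\psi_x(u)\}$ have empty intersection, and those with $u=\pm e_j$ cut out a compact set. By compactness and Helly's theorem, some $n+1$ of them have empty intersection. Farkas' lemma and positive homogeneity give $w_0,\dots,w_n$ with $\sum w_i=0$ and $\sum\psi_x(w_i)>0$.

Since $\psi_x$ is continuous, we may perturb $w_1,\dots,w_n$ to a rational basis and adjust $w_0$. Let $s>0$ be the mean of the numbers $\psi_x(w_i)$. The numbers $\psi_x(w_i)-s$ sum to zero, so they equal $\langle\xi,w_i\rangle$ for some $\xi$. A rational approximation of $\xi$ finishes the proof. □

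From now on,
$$u_i=e_i\ \ (1\le i\le n),\qquad u_0=-(1,\dots,1).$$
These vectors sum to zero. Hence $x\in S(f)$ whenever $f^-(x;u_i)>0$ for all $i$.

**Definition 2.** An *ascending array* is a nonempty finite set $A\subset\mathbb Z^n$ with a *height* $h:A\to\mathbb R$ such that
$$h(a+tu_i)\ge h(a)+1\quad\text{whenever }a,\ a+tu_i\in A,\ t>0,\ 0\le i\le n.$$
It has *order* $N$ if $A$ lies in a translate of $[N]^n$ and $\max h-\min h\le N-1$. Let $a_n(N)$ be the largest $|A|$ for an ascending array of order $N$, and set
$$\alpha_n=\sup_{N\ge1}\frac{\log a_n(N)}{\log(4N)}.$$

For $n=2$ these are partially filled matrices whose entries increase along rows and columns and decrease along diagonals. The next lemma turns an array into a value function.

**Lemma 2.** *Let $(A,h)$ be an ascending array of order $N$. Put $b=4N$ and $\beta=\log|A|/\log b$.*

(i) *There are a compact set $E\subset[0,\frac14]^n$ with $\dim_HE=\beta$ and an $8N$-Lipschitz function $v\ge0$ on $\mathbb R^n$, with $v\le\frac14$ on $E$, such that*
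$$v(x+tu_i)\ge v(x)+\frac t{2N}\qquad(x\in E,\ t\ge0,\ 0\le i\le n).$$

(ii) *For every power $M$ of $b$ there are $B\subset[M]^n$ with $|B|=M^\beta$ and $h_B:B\to[0,NM]$ such that $h_B(a+tu_i)\ge h_B(a)+2t$ whenever $a,a+tu_i\in B$ and $t>0$.*

**Proof.** Assume $A\subset[N]^n$ and $0\le h\le N-1$. Let $\Gamma\subset[0,\frac14]^{n+1}$ consist of the sums $\sum_{j\ge1}b^{-j}(a_j,h(a_j))$ with $a_j\in A$. Its projection $E$ to $\mathbb R^n$ is a self-similar set with disjoint pieces, so $\dim_HE=\beta$ [2]. Define
$$v(y)=\min\{z+8N\|y-x\|:(x,z)\in\Gamma\}.$$
We claim that, for $(x,z),(x',z')\in\Gamma$ and $t\ge0$,

$$z'-z+8N\|x+tu_i-x'\|\ge \frac t{2N}.\tag{4}$$

This is clear if the two points coincide. Otherwise let their digits first differ at place $j$, and put $d=a_j'-a_j\ne0$. Then
$$b^j(x'-x)=d+e,\qquad b^j(z'-z)=h(a'_j)-h(a_j)+e',\qquad \|e\|,|e'|\le\tfrac14 .$$
Let $s=b^jt$ and $\rho=\|su_i-d-e\|$, so that $s\le\rho+N$. Multiply (4) by $b^j$.

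If $\rho<\frac14$, then $\|su_i-d\|<\frac12$, so $d$ is a positive multiple of $u_i$. The left side is then at least $\frac34>s/(2N)$. If $\rho\ge\frac14$, the left side is at least $8N\rho-N\ge4N\rho\ge s/(2N)$. This proves (4). Taking $t=0$ gives $v(x)=z$ on $\Gamma$, and (i) follows.

For (ii), let $M=b^k$, fix $x^*\in E$, and let $B$ consist of the sums $\sum_{j=1}^kb^{k-j}a_j$. For $a\in B$ the point $(a+x^*)/M$ lies in $E$. By (i) we can take $h_B(a)=4NM\,v((a+x^*)/M)$. □

## 3. Main results

### 3.1. The largest dimension

**Theorem 1.** *Let $n\ge1$.*

(i) *If $f$ is locally Lipschitz on an open subset of $\mathbb R^n$, then $\dim_PS(f)\le\alpha_n$.*

(ii) *Some Lipschitz function $f$ on $\mathbb R^n$ has $\dim_HS(f)=\alpha_n$.*

(iii) $\alpha_n=\lim_{N\to\infty}\log a_n(N)/\log N$.

**Proof.** (i) By localization and Lipschitz extension, assume that $f$ is Lipschitz on $\mathbb R^n$. Lemma 1 involves only countably many choices of data. For each choice, subtract $\langle\xi,\cdot\rangle$ from $f$ and change variables linearly so that $w_i=u_i$. A further countable decomposition leaves us with a set $E$ of diameter at most $\delta/2$ and a set $I\subset\{0,\dots,n\}$ such that, for $x\in E$ and $0<t\le\delta$,
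$$f(x+tu_i)-f(x)\ge\eta t\ \ (i\in I),\qquad f(x)-f(x-tu_i)\ge\eta t\ \ (i\notin I).$$

Let $\Lambda$ be the Lipschitz constant of $f$, and fix an integer $q\ge(\Lambda+1)/\eta$. For $0<r<\delta/2$, choose a point $x_a\in E$ in each cube $r(a+[0,1)^n)$, $a\in\mathbb Z^n$, that meets $E$.

Suppose that two such indices satisfy $a'=a+tqu_i$ with $t\ge1$. Then $\|x_{a'}-x_a-tqru_i\|\le r$ and $tqr\le\delta$. Use the first inequality at $x_a$ if $i\in I$, and the second at $x_{a'}$ otherwise. In both cases
$$f(x_{a'})-f(x_a)\ge\eta tqr-\Lambda r\ge r.$$
So the indices in each residue class modulo $q$, rescaled by $1/q$, form an ascending array of order $O(1/r)$ with height $f(x_a)/r$. Hence $E$ meets $O(r^{-\alpha_n})$ cubes, and its upper box dimension is at most $\alpha_n$.

(ii) For each $N$, apply Lemma 2(i) to an optimal array, obtaining $E_N$ and $v_N$. On $[-1,1]^n$ the function $v_N/(8N)$ is 1-Lipschitz with values in $[0,2]$. Translate it to $5Ne_1+[-1,1]^n$. These translates define a 1-Lipschitz function on the union of the cubes, which we extend to $f$ on $\mathbb R^n$. Then $S(f)$ contains a translate of every $E_N$, so $\dim_HS(f)\ge\alpha_n$. Equality follows from (i).

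(iii) The upper limit is at most $\alpha_n$ by definition. Lemma 2(ii) and the monotonicity of $a_n$ show that the lower limit is at least every $\beta$ occurring in that lemma. □

**Example 1.** In $\mathbb Z^2$, give the point $(3Mc+s,\,Ms+r)$, where $c,s,r\in[M]$, the height $2M(c-2s)+r$. A move along $u_1$ increases only $c$, and a move along $u_2$ increases only $r$. A move along $u_0$ lowers $s$ by some $\sigma\ge1$ and lowers $c$ by at most $\sigma$. This is therefore an ascending array of order $6M^2$ with $M^3$ points. For $M=25$, Lemma 2 gives an explicit value function on $\mathbb R^2$ with $\dim_HS(v)>1$.

### 3.2. A uniform dimension gap

We write $H$ for Shannon entropy. For probability vectors $p$ and $w$, the bound $\log s\le s-1$ with $s=\sqrt{w/p}$ gives the standard inequality

$$\sum p\log(p/w)\ge\sum(\sqrt p-\sqrt w)^2.\tag{5}$$

**Theorem 2.** *Let $n\ge2$, $K=32n$ and $\gamma=1/(640000\,n^3\log K)$. If $N$ is a power of $K$, every ascending array with $A\subset[N]^n$ satisfies $|A|\le N^{n-\gamma}$. Consequently $\alpha_n\le n-\gamma$.*

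**Proof.** Let $N=K^k$. An *$i$-line* is a nonempty intersection of $[N]^n$ with a line parallel to $u_i$, regarded as carrying the label $i$. Given a probability measure $\mu$ on an ascending array in $[N]^n$, let $Y$ have law $\mu$ and let $L_i$ be the $i$-line through $Y$. Define
$$\Phi(\mu)=H(Y)-\sum_{i=1}^nH(Y\mid L_i),\qquad \Psi(\mu)=\sum_{i=0}^n\big(\mathbb E\log|L_i|-H(Y\mid L_i)\big).$$
Let $m_k$ be the minimum of $3\Phi+\Psi$ over all such measures. It exists by compactness, and $m_0=0$. We shall prove

$$m_k\ge m_{k-1}+(400n)^{-2}\qquad(k\ge1).\tag{6}$$

This suffices. Indeed, take $\mu$ uniform on $A$ and put $\Delta=\log(N^n/|A|)$. We have $H(Y\mid L_i)=\log|A|-H(L_i)$. For $i\ge1$ we have $H(L_i)\le(n-1)\log N$, so $\Phi\le(n-1)\Delta$. Jensen's inequality gives $\mathbb E\log|L_i|+H(L_i)\le\log N^n$ for every $i$, so $\Psi\le(n+1)\Delta$. Hence $4n\Delta\ge m_k\ge k(400n)^{-2}$, that is, $\Delta\ge\gamma\log N$. The bound on $\alpha_n$ then follows from Theorem 1(iii).

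To prove (6), fix a minimizer $\mu$ for $m_k$, carried by an array $(A,h)$.

*Step 1: passing to subcubes.* Let $D=\lfloor Y/K^{k-1}\rfloor\in[K]^n$ be the vector of leading digits, and let $Q_d$ be the subcube with leading digits $d$. For a line $\ell$ put
$$p(\ell,d)=\mu(\ell\cap Q_d),\qquad w(\ell,d)=\mu(\ell)\,\frac{|\ell\cap Q_d|}{|\ell|}.$$
Let $\mu_d$ be the conditional law of $Y$ on $Q_d$, translated to $[K^{k-1}]^n$. The chain rule gives
$$\Phi(\mu)-\mathbb E\,\Phi(\mu_D)=H(D)-\sum_{i=1}^nH(D\mid L_i)\ge0,$$
because $H(D\mid L_i)=H(D_i\mid L_i)\le H(D_i\mid D_1,\dots,D_{i-1})$. Together with (5), it also gives
$$\Psi(\mu)-\mathbb E\,\Psi(\mu_D)=\sum_{\ell,d}p\log\frac pw\ \ge\ \delta:=\sum_{\ell,d}(\sqrt p-\sqrt w)^2,$$
where the sums include all $n+1$ directions. Thus $m_k\ge m_{k-1}+\delta$. Suppose, for a contradiction, that $\delta<(400n)^{-2}$.

*Step 2: a variance inequality.* We use the usual linearization of entropy. For $G:A\to\mathbb R$, perturb $\mu$ to $(1+t(G-\mathbb EG))\mu$. At $t=0$, the second derivatives of $H(Y)$ and $H(Y\mid L_i)$ are $-\operatorname{Var}G$ and $-\mathbb E\operatorname{Var}(G\mid L_i)$. The terms $\mathbb E\log|L_i|$ are affine in $t$. Minimality gives
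$$-3\operatorname{Var}G+4\sum_{i=1}^n\mathbb E\operatorname{Var}(G\mid L_i)+\mathbb E\operatorname{Var}(G\mid L_0)\ge0.$$
The last term is at most $\operatorname{Var}G$. Therefore

$$\operatorname{Var}G\le2\sum_{i=1}^n\mathbb E\operatorname{Var}(G\mid L_i).\tag{7}$$

*Step 3: a test function.* Let $\varepsilon_0$ be the sum of $|p(\ell,d)-w(\ell,d)|$ over all $0$-lines $\ell$ and all $d$. For $i\ge1$, let $\varepsilon_i$ be the same sum over $i$-lines and those $d$ with $d_i\in\{0,K-1\}$. Put $\varepsilon=\sum_{i=0}^n\varepsilon_i$.

The pairs $(\ell,d)$ involved have total $w$-mass $1+2n/K=17/16$. Since
$$|p-w|\le(\sqrt p-\sqrt w)^2+2\sqrt w\,|\sqrt p-\sqrt w|,$$
the Cauchy–Schwarz inequality yields

$$\varepsilon\le\delta+2\sqrt{17\delta/16}<\frac1{160n}.\tag{8}$$

Moreover,

$$\sum_{i=1}^n\mathbb P(D_i\in\{0,K-1\})\le\frac1{16}+\varepsilon.\tag{9}$$

Call a point *interior* if all its leading digits lie in $\{1,\dots,K-2\}$. By (9), the interior points have mass greater than $1/2$. Applying $p\le2w+2\delta$ on a $1$-line shows that each point has mass at most $2/K+2\delta<1/25$.

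Perturb $h$ so that it is injective and still strictly increasing along every $u_i$. We can then choose $U=\{a\in A:h(a)>\tau\}$ so that the interior points of $U$ have mass within $1/50$ of $1/2$. Their indicator function $G$ satisfies

$$\operatorname{Var}G>0.249.\tag{10}$$

*Step 4: few lines are cut.* For $i\ge1$, call an $i$-line *cut* if it contains an interior point of $U$ and an interior point of $A\setminus U$. Let $\kappa$ be the sum of $\mu(\ell)$ over all cut lines. We claim that $\kappa\le K\varepsilon$.

Write $q(\ell,d)=\mu(U\cap\ell\cap Q_d)$, and define
$$R_i=\{1,\dots,K-1\}^i\times\{0,\dots,K-2\}^{n-i},\qquad q_i=\mathbb P(Y\in U,\ D\in R_i).$$
For an $i$-line $\ell$ with $i\ge1$, let $d^-$ and $d^+$ index the first and last subcubes that it meets. Then $q_i-q_{i-1}$ is the sum of $q(\ell,d^+)-q(\ell,d^-)$ over the $i$-lines meeting $\bigcup_{d\in R_i}Q_d$. These include all cut $i$-lines.

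Let $e_\ell$ be the contribution of $\ell$ to $\varepsilon_i$. By the monotonicity of $h$, either $q(\ell,d^-)=0$ or $q(\ell,d^+)=p(\ell,d^+)$. Since $w(\ell,d^\pm)=\mu(\ell)/K$, each summand is at least $-e_\ell$. On a cut line both equalities hold, so the summand is at least $\mu(\ell)/K-e_\ell$. Summing over $i$ gives
$$q_n-q_0\ge\kappa/K-(\varepsilon_1+\dots+\varepsilon_n).$$

Now $R_0=R_n+u_0$. Let $\ell$ be a $0$-line and $d\in R_n$. Translation by $K^{k-1}u_0$ maps $\ell\cap Q_d$ onto $\ell\cap Q_{d+u_0}$, so these two sets have equal weight $w$. The first entirely precedes the second in direction $u_0$. Hence either $q(\ell,d)=0$ or $q(\ell,d+u_0)=p(\ell,d+u_0)$. In both cases
$$q(\ell,d)-q(\ell,d+u_0)\le(p-w)_+(\ell,d)+(w-p)_+(\ell,d+u_0).$$
Summing gives $q_n-q_0\le\varepsilon_0$, which proves the claim.

*Step 5: the contradiction.* On a cut line the conditional variance of $G$ is at most $1/4$. On an uncut $i$-line $\ell$, the function $G$ is constant outside the two end subcubes. Its conditional variance is then at most $\mathbb P(D_i\in\{0,K-1\}\mid L_i=\ell)$. By (7)–(9),
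$$\operatorname{Var}G\le2\Big(\frac1{16}+\varepsilon+\frac{K\varepsilon}4\Big)<\frac18+\frac{16n+2}{160n}<0.232.$$
This contradicts (10) and proves (6). □

### 3.3. The lower bound

Letting $M\to\infty$ in Example 1 gives $\alpha_2\ge3/2$. To get a strict inequality, we first allow one line to carry several independent increasing sequences.

A *web* is a nonempty finite set $P$ with maps $x:P\to\mathbb Z^2$ and $z:P\to\mathbb R$ and, for $i=0,1,2$, a partition into *$i$-threads*. We require that any two distinct elements of an $i$-thread can be named $\omega,\omega'$ so that
$$x(\omega')=x(\omega)+tu_i\ \text{ with }t\ge1,\qquad z(\omega')\ge z(\omega)+1.$$
Let $L(P)$ be the largest number of threads in one of the three partitions.

**Lemma 3.** *The ratio $|P|^2/L(P)^3$ is unbounded over all webs.*

**Proof.** One web with ratio greater than $1$ suffices. Indeed, take products of threads in $P^m$, and use the maps $\sum_j\lambda^jx(\omega_j)$ and $\sum_j\lambda^jz(\omega_j)$ with a large integer $\lambda$. The last coordinate in which two elements of a thread differ dominates both sums. So $P^m$ is a web, and its ratio is the $m$th power of that of $P$.

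Let $T$ be a large integer. For $k\in\mathbb Z$ put
$$\Omega_k=\begin{cases}\{x\in\mathbb Z^2:2x_1+x_2\equiv k \pmod 5\},&\lfloor k/T\rfloor\text{ even},\\ \{x\in\mathbb Z^2:x_1+2x_2\equiv k \pmod 5\},&\lfloor k/T\rfloor\text{ odd},\end{cases}$$
and let $\Omega=\{(x,k):x\in\Omega_k\}$. A *layer* consists of the levels $k$ with a given value of $\lfloor k/T\rfloor$. Each lattice line parallel to some $u_i$ meets $\Omega_k$ in every fifth point.

Put $\nu_1=\nu_2=1$ and $\nu_0=-1$. Define a bijection of $\Omega$ by
$$\sigma_i(x,k)=(x+tu_i,\,k+\nu_i),$$
where $t$ is the unique element of $\{1,\dots,5\}$ for which this point lies in $\Omega$. For $i=0,1,2$, the step lengths $t$ are $2,3,1$ within even layers and $2,1,3$ within odd layers.

Let $z(x,k)=7k-2x_1-2x_2$. A step changes $z$ by $7-2t$ if $i=1,2$, and by $4t-7$ if $i=0$. The change is at least $1$ within a layer and at least $-3$ between layers. Delete the levels $k\equiv0,1,2,3\pmod T$. Consecutive surviving points of an orbit that lie in different layers are then separated by five steps, four of them within a layer. So $z$ increases by at least $1$ between any consecutive surviving points of an orbit.

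The vectors $V_i=(2u_i,\nu_i)$ have determinant $\pm4$. Put $R=T^2$ and $Z=\{\sum s_iV_i:0\le s_i\le R\}$. Let $P$ consist of the surviving points in $Z$, with the orbits of $\sigma_i$ defining the $i$-threads. This is a web. Each level has density $1/5$, so
$$|P|=(\tfrac45+o(1))R^3\qquad(T\to\infty).$$

Any $2T$ consecutive step lengths on an orbit sum to $4T+O(1)$. Hence $\sigma_i^j(\omega)=\omega+jV_i+O(T)$ for $|j|\le R$. Every orbit meeting $Z$ therefore has at least $R$ points in an $O(T)$-neighbourhood of $Z$. That neighbourhood contains $(\frac45+o(1))R^3$ points of $\Omega$, so $L(P)\le(\frac45+o(1))R^2$. Thus $|P|^2/L(P)^3\ge\frac54-o(1)$. □

**Theorem 3.** *Put $\gamma_n=n-\alpha_n$. Then $\gamma_2<1/2$, and $\gamma_{n+1}\le\gamma_n/(1+\gamma_n)$ for every $n\ge1$. In particular, $\alpha_n>n-1/n$ for all $n\ge2$.*

**Proof.** *The plane.* Let $P$ be a web and $L=L(P)$. Put $\pi_i(x)=\det(u_i,x)$, so that $\pi_i(u_j)=\pm1$ for $j\ne i$. Choose an odd $p\in\{L,L+1\}$. The numbers $p_i=p+i$, $i=0,1,2$, are pairwise coprime. Let $\Pi$ be their product.

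Label the $i$-threads by distinct residues modulo $p_i$. By the Chinese remainder theorem, for each $\omega\in P$ there is $y_\omega\in[\Pi]^2$ such that $\pi_i(y_\omega)\bmod p_i$ is the label of the $i$-thread of $\omega$, for all three $i$. For $a\in[p]^3$ put
$$y(\omega,a)=y_\omega+\sum_{j=0}^2a_j\frac{\Pi}{p_j}u_j.$$
This vector has coordinates in $(-\Pi,2\Pi)$ and satisfies the same three congruences as $y_\omega$.

Let $M$ be odd and larger than the diameter of $x(P)$. For $b\in[M]^3$ put $c(b)=\sum_jb_j(M+j)u_j$. The numbers $M+j$ are pairwise coprime and at least $M$, so $\pi_i(c(b))$ determines both $b_j$ with $j\ne i$. Define
$$\Theta(b,\omega,a)=6\Pi\,\big(c(b)+x(\omega)\big)+y(\omega,a).$$

Suppose that two triples, the second marked by primes, satisfy $\pi_i(\Theta)=\pi_i(\Theta')$. Then $\pi_i(y'-y)$ is divisible by $6\Pi$ and smaller than $6\Pi$ in absolute value, so it vanishes. Reduction modulo $p_i$ shows that $\omega$ and $\omega'$ lie on one $i$-thread. Hence $\pi_i(c(b))=\pi_i(c(b'))$, and $b_j=b'_j$ for $j\ne i$. It follows that
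$$\Theta'-\Theta=\Big(6\Pi\big((b_i'-b_i)(M+i)+t\big)+t'\Big)u_i,$$
where $x(\omega')-x(\omega)=tu_i$, $|t|<M$ and $|t'|<3\Pi$. There are three cases.

- If $b'\ne b$, the coefficient of $u_i$ has the sign of $b'_i-b_i$.
- If $b'=b$ and $\omega'\ne\omega$, it has the sign of $t$, which is that of $z(\omega')-z(\omega)$.
- If $b'=b$ and $\omega'=\omega$, reducing $\pi_i(y'-y)=0$ modulo $p_j$ gives $a'_j=a_j$ for $j\ne i$. The coefficient then has the sign of $a'_i-a_i$.

So $\Theta$ is injective, and its image is an ascending array with height $W^2\sum b_j+Wz(\omega)+\sum a_j$, where $W$ is large and independent of $M$. For large $M$ this array has order $N=13\Pi M^2$. Since $\Pi\le6p^3$ and $p\le2L$,
$$\frac{a_2(N)}{(4N)^{3/2}}\ge\frac{M^3|P|\,p^3}{(52\,\Pi M^2)^{3/2}}\ge\frac{|P|}{(624L)^{3/2}}.$$
By Lemma 3 the right side can exceed $1$. Hence $\alpha_2>3/2$.

*Raising the dimension.* Start with any ascending array of order $N$ in $\mathbb Z^n$. Take $\beta$, $M$, $B$ and $h_B$ from Lemma 2(ii), and note that $\beta<n$. Put $m=\lceil M^n/(2|B|)\rceil$.

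There are pairwise disjoint sets $B_s\subset B+y_s$, $s\in[m]$, with $y_s\in[M]^n$ and $|B_s|\ge|B|/2$. To see this, choose them successively. The sets already chosen contain at most $M^n/2$ points, so a random translate of $B$ meets them in at most $|B|/2$ points on average.

For $c\in[m]^n$, $s\in[m]$, $a\in B_s$ and $r\in[M]$, give the point $(3Mc+a,\ Ms+r)\in\mathbb Z^{n+1}$ the height
$$(N+2)M\,\theta+h_B(a-y_s)+r,\qquad\theta=c_1+\dots+c_n-(n+1)s.$$
The sum of the last two terms lies in $[0,(N+1)M)$. So the height increases by at least $1$ whenever $\theta$ increases. We check the possible moves.

- Along $e_i$ with $i\le n$, the numbers $s$ and $r$ are fixed. Either $\theta$ increases, or $c$ is fixed and $h_B$ increases by at least $2$.
- Along $e_{n+1}$, the vectors $c$ and $a$ are fixed. So is $s$, by disjointness, and $r$ increases.
- Along $-t(1,\dots,1)$, the number $s$ drops by some $\sigma\ge0$, and $t<(\sigma+1)M$. Since $B_s\subset[2M]^n$, each $c_i$ drops by an integer in $[0,1+\sigma/3)$, hence by at most $\sigma$. If $\sigma\ge1$, then $\theta$ increases. If $\sigma=0$, then $c$ is fixed, $h_B$ gains at least $2t$, and $r$ loses $t$.

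We have an ascending array of order $O(mM)$ with at least $m^{n+1}M|B|/2\ge(mM)^{n+1}/(4m)$ points. Here $m$ is comparable to $M^{n-\beta}$. Letting $M\to\infty$ gives
$$\gamma_{n+1}\le\frac{n-\beta}{1+n-\beta}.$$
Now let $\beta$ tend to $\alpha_n$. The last assertion follows by induction. □

### 3.4. Value functions and examples

**Corollary 1.** *Suppose that the value function $v$ of (1) is finite and locally Lipschitz on an open set $O\subset\mathbb R^n$, $n\ge2$. For all $y\in O$ outside a set of packing dimension at most $\alpha_n<n$, there is a vector $\xi$ with the following property: for each direction $u$, some sequence $t_k\downarrow0$ satisfies*

$$\frac{v(y+t_ku)-v(y)}{t_k}\longrightarrow\langle\xi,u\rangle.\tag{11}$$

*The set of $y$ without such a vector can have Hausdorff dimension $\alpha_n>n-1/n$, even when the objective is Lipschitz and the constraints are linear and satisfy a global error bound.*

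**Proof.** The difference quotient is bounded and continuous for small $t>0$. Its cluster values therefore fill $[v^-(y;u),v^+(y;u)]$, so the stated property is equivalent to (3). Apply Theorems 1–3. For the last assertion, take $f$ from Theorem 1(ii) and minimize $f(x)$ subject to $x-y=0$. □

The dependence of the sequence in (11) on the direction is essential.

**Example 2.** Let $E\subset\mathbb R^n$ be a product of central Cantor sets with constant ratio, and let $f$ be the distance to $E$. There is $c>0$ such that $\max_{\|u\|\le1}f(x+tu)\ge ct$ for all $x\in E$ and $t>0$.

Suppose that one sequence $t_k$ served all directions at some $x\in E$. The linear limit would be nonnegative, hence zero. Convergence would be uniform on the unit ball, because the quotients are uniformly Lipschitz in $u$. This contradicts the choice of $c$.

Such sets $E$ have dimension arbitrarily close to $n$. Gluing as in Theorem 1(ii) gives a Lipschitz function for which this uniform property, and hence differentiability, fails on a set of dimension $n$.

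Convexificators are often used for continuous functions, but continuity is not enough for a dimension gap.

**Example 3.** Nikodym [8] constructed a set of measure one in the unit square such that each of its points lies on a line meeting the set nowhere else. Pass to a compact subset of positive measure and apply measurable selection and Lusin's theorem. This gives a compact set $E$ of positive measure and a continuous unit vector field $u$ on $E$ with $x+tu(x)\notin E$ for $t\ne0$.

For $j\ge1$, the compact set
$$F_j=\{x+tu(x):x\in E,\ 2^{-j}\le|t|\le2^{1-j}\}$$
misses $E$. Choose a continuous $\chi_j:\mathbb R^2\to[0,1]$ equal to $1$ on $F_j$ and to $0$ on $E$. Then $f=\sum_j2^{1-j}\chi_j$ is continuous, and $f^-(x;\pm u(x))\ge1$ for $x\in E$. So $S(f)$ contains a set of positive measure.
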